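# The sharp dimension limit for the existence of the empirical likelihood with bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract** This article asks how fast the dimension $p$ may grow before the empirical likelihood (EL) at the true mean ceases to exist. Suppose that the squared norm of a standardized observation is at most $M$. For every $\varepsilon>0$, we prove that the mean fails to be interior to the convex hull of $n$ independent observations with probability at most $C_\varepsilon\,p\exp[-n/\{(2+\varepsilon)M\}]$. No symmetry, density or small-ball condition is needed. An absolutely continuous example shows that the constant 2 cannot be reduced. When $M=Kp$ with $K>1$ fixed, the worst-case critical dimension is therefore $n/(2K\log n)$. If boundedness is weakened to a moment condition of order $q>2$, existence is guaranteed exactly when $p=o(n^{1-2/q})$. These results determine how far the existence lemma of Liu, Zou and Wang (2013) can be improved, and show that it fails without a tail condition.

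## 1 Introduction

Many current data sets have a dimension $p$ that is not small relative to the sample size $n$. A classical procedure may then lose its calibration, or may not be defined at all. The empirical likelihood (EL) of Owen (1988, 1990) is exposed to both difficulties, and no choice of critical value can repair the second.

Let $X_1,\ldots,X_n$ be independent and identically distributed (i.i.d.) $p$-vectors with mean $\mu_0$ and nonsingular covariance matrix $\Sigma$. Their distribution may depend on $n$. The empirical likelihood ratio (ELR) is

$$
\mathrm{EL}_n(\mu)=-2\sup\Big\{\sum_{i=1}^n\log(nw_i):\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_iX_i=\mu\Big\}.
$$

Write $H_n$ for the event that $\mu_0$ is interior to $\mathrm{conv}(X_1,\ldots,X_n)$. On $H_n$, the ELR at $\mu_0$ is finite and its Lagrange multiplier is unique. If $\mu_0$ is outside the hull, there are no admissible weights.

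Hjort et al. (2009) and Chen et al. (2009) established the asymptotic normality of the ELR for growing $p$. Liu et al. (2013) weakened their conditions and proposed a calibration based on Hotelling's statistic. They work under $p=o(n/\log n)$, and their Lemma 8 asserts that this rate alone places $\mu_0$ in the hull with probability tending to one. Its proof uses a lower bound $\varepsilon_0$ for the probabilities of half-spaces through $\mu_0$. That bound depends on the distribution, however, and can tend to zero with $n$ even for bounded data.

Several results on the hull are available. For absolutely continuous distributions, those of Wendel (1962) and Wagner and Welzl (2001) show that about $2p$ observations are necessary; see also Tsao (2004). Hayakawa et al. (2023) proved that $\lceil 3p/\alpha\rceil$ observations capture a point of half-space depth $\alpha$ with probability at least $1/2$. For data with bounded standardized components, the depth of the mean can be of order $1/p$, so this bound reaches only $p$ of order $n^{1/2}$. Shen and Xu (2026) obtained existence and asymptotic normality for sub-Gaussian data with $p=o\{(n/\log n)^{2/3}\}$.

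The closest work concerns the discretization of $L_1$ norms (Bourgain et al. 1989; Talagrand 1990; Cohen and Peng 2015; Mai et al. 2021). If the squared standardized norm is at most $M$, those methods show that $CM\log p$ observations suffice for a large constant $C$. They do not locate the threshold.

We have two aims. The main one is to show that the worst-case threshold is $2M\log p$ and to find the best exponent in the probability of failure. The other is to identify the rate that replaces $n/\log n$ under the finite-moment condition of Liu et al. (2013).

Section 2 states the results. Section 3 presents the sampling inequality behind them, Sect. 4 describes the extremal distributions, and Sect. 5 discusses what remains open. The proofs are collected in the Appendix.

## 2 Asymptotic results

Put $Y_i=\Sigma^{-1/2}(X_i-\mu_0)$ and let $Y$ be a generic copy. The event $H_n$ fails if and only if

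$$
\theta^{\mathsf T}Y_i\le0\quad(i=1,\ldots,n)\qquad\text{for some }\theta\neq0. \tag{1}
$$

We consider two alternative conditions.

**Condition (A)** $\|Y\|^2\le M$ *almost surely.*

**Condition (B)** $\mathrm E\|Y\|^q\le K_0\,p^{q/2}$ *for fixed* $q>2$ *and* $K_0<\infty$.

Since $\mathrm E\|Y\|^2=p$, condition (A) requires $M\ge p$. It holds with $M=Kp$ when the components of $Y$ are bounded by $K^{1/2}$. By Jensen's inequality, condition (B) follows from condition (C1) of Liu et al. (2013), which bounds the average $q$th moment of the components, together with their lower bound on the eigenvalues of $\Sigma$.

The following is our main result.

**Theorem 1** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $n,p,M$ and all distributions satisfying condition* (A),

$$
P(H_n^c)\le C_\varepsilon\,p\,\exp\Big\{-\frac{n}{(2+\varepsilon)M}\Big\}. \tag{2}
$$

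The matching lower bound holds for distributions with a density, and with the mean strictly outside the hull.

**Theorem 2** *Let $M>p$ and $\lambda=p\{1-1/(2M)\}^n$. Then*

$$
\sup P\{\mu_0\notin\mathrm{conv}(X_1,\ldots,X_n)\}\ge\frac{\lambda}{1+\lambda},
$$

*where the supremum is over the absolutely continuous distributions satisfying condition* (A).

**Corollary 1** *Let $M=Kp$ with $K>1$ fixed, and let $n\to\infty$.*

(a) *If $\limsup\, 2Kp\log n/n<1$, then $P(H_n)\to1$ uniformly under condition* (A).

(b) *If $\liminf\, 2Kp\log n/n>1$, there are absolutely continuous distributions satisfying condition* (A) *for which $\mu_0$ is outside the hull with probability tending to one.*

For bounded data, therefore, the rate $o(n/\log n)$ is valid. It can be improved to $(1-\varepsilon)n/(2K\log n)$, but not to $(1+\varepsilon)n/(2K\log n)$. With finitely many moments the limit is polynomially smaller, as the next result shows by standard methods.

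**Theorem 3** *Fix $q>2$.*

(a) *Under condition* (B), *$P(H_n)\to1$ if $p=o(n^{1-2/q})$.*

(b) *For each $p\ge2$ there is a centered distribution with $\Sigma=I_p$ and $\max_j\mathrm E|X_{1j}|^q\le C_q$ such that, for all $n$,*

$$
P\{\mu_0\notin\mathrm{conv}(X_1,\ldots,X_n)\}\ge\big(1-p^{-q/(q-2)}\big)^n.
$$

The bound in (b) tends to zero only if $p=o(n^{1-2/q})$, and it tends to one if $p/n^{1-2/q}\to\infty$. Lemma 8 of Liu et al. (2013) is thus false as stated, even under their condition (C1). The existence needed for their Theorem 1 is unaffected: there $q\ge4$ and $p=o(n^{1/2})$, so part (a) applies.

## 3 A one-sided sampling inequality

It is instructive to compare (2) with the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). If $\mathrm E YY^{\mathsf T}=I_p$ and $\|Y\|^2\le M$, then for $0\le\delta\le1$,

$$
P\Big\{\lambda_{\min}\Big(\frac1n\sum_{i=1}^nY_iY_i^{\mathsf T}\Big)\le1-\delta\Big\}\le p\Big\{\frac{e^{-\delta}}{(1-\delta)^{1-\delta}}\Big\}^{n/M}. \tag{3}
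$$

Taking $\delta=1$ shows that about $M\log p$ observations span $\mathbb R^p$ linearly. Theorem 1 says that, when the mean is zero, about twice as many span it with nonnegative coefficients. For symmetric distributions this has a short proof.

**Proposition 1** *If condition* (A) *holds and $Y$ and $-Y$ have the same distribution, then $P(H_n^c)\le2p\{1-1/(2M)\}^n$.*

That proof rests on the identity $\mathrm E(\theta^{\mathsf T}Y)_+^2=\|\theta\|^2/2$, where $u_+=\max(u,0)$. For skewed data the left side can be as small as order $\|\theta\|^2/M$. A zero mean supplies only the first-moment identity

$$
\mathrm E(\theta^{\mathsf T}Y)_+=\tfrac12\,\mathrm E|\theta^{\mathsf T}Y|. \tag{4}
$$

We therefore need an inequality for first moments that loses no constant factor.

**Proposition 2** *Let $Y,Y_1,\ldots,Y_n$ be i.i.d., not necessarily centered, with $\mathrm E YY^{\mathsf T}=I_p$ and $\|Y\|^2\le M$. Suppose that $p\to\infty$ and $M\log p/n\to a\in(0,1)$. For every $\varepsilon>0$, with probability tending to one, all $\theta$ with $\max_i\theta^{\mathsf T}Y_i\le0$ satisfy*

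$$
\mathrm E(\theta^{\mathsf T}Y)_+\le(a+\varepsilon)\,\mathrm E|\theta^{\mathsf T}Y|, \tag{5}
$$

*where the expectations are over $Y$ alone.*

When $a+\varepsilon<1/2$, (4) and (5) together exclude (1). This is the origin of the constant 2.

The proof shows that a direction violating (5) produces a set that contains no observation and is too large for the length of its description. We find this set by writing $\theta^{\mathsf T}Y$ as an average of reproducing kernels and sampling from that average. Each sampled kernel costs about $\log p$ to describe. At a low sampling rate the large values of different kernels rarely overlap, which is why no constant is lost.

Sampling from an average is Maurey's empirical method (Pisier 1981). It is used on several scales by Haviv and Regev (2016), among others. We also use the enlarged sample of Vapnik and Chervonenkis (1971) and the perceptron argument of Novikoff (1962).

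## 4 Extremal examples

Two distributions account for the lower bounds.

*Scenario* (I). Take $p<M_0<M$ and a small $\eta>0$, and let $e_1,\ldots,e_p$ be the coordinate vectors. For each $j$, let $Z=\pm M_0^{1/2}e_j$ with probability $(1\pm\eta)/(2M_0)$, and let $Z=0$ with the remaining probability. Put $X=Z+V$, where $V$ is independent of $Z$ and uniform on $[-\eta^2,\eta^2]^p$.

Here the hull can contain the mean only after all $p$ positive values of $Z$ have appeared, which is a coupon collector's problem. The large components of $X$ play no role. After standardization and rotation by the discrete cosine matrix, whose entries are at most $(2/p)^{1/2}$ in absolute value, all components are bounded by $(2M/p)^{1/2}+1$ for small $\eta$.

*Scenario* (II). Let $\zeta$ be a standardized Bernoulli variable with success probability $\pi=p^{-q/(q-2)}$. Put $X=\zeta e+(I_p-ee^{\mathsf T})\Gamma$, where $e=p^{-1/2}(1,\ldots,1)^{\mathsf T}$ and $\Gamma\sim N(0,I_p)$ is independent of $\zeta$.

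Here one rare event is shared among all the components, so that their $q$th moments remain bounded.

Scenario (I) also limits the approximation of the ELR by Hotelling's statistic. Applying (3) to $(1,Y^{\mathsf T})^{\mathsf T}$ shows that the sample covariance matrix is singular with probability at most $(p+1)e^{-n/(M+1)}$. Let $M=Kp$ and $p\sim cn/(K\log n)$ with $1/2<c<1$. For the distributions in Corollary 1(b), with probability tending to one, Hotelling's statistic is defined while the EL has no admissible weights.

## 5 Discussion

Our results concern existence, and make no claim about the limiting distribution of the ELR near the threshold. They are also worst-case results, and particular distributions, such as the normal, allow larger dimensions. Beyond the threshold, a procedure that is defined throughout class (A) needs a modification such as the adjusted EL of Chen et al. (2008).

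The proof does not give a useful numerical value of $C_\varepsilon$. We do not know whether the bound in Proposition 1 holds without symmetry, or whether $\varepsilon$ can be removed from (2). Either would determine the worst-case sample size to within $O(M)$.

## 6 Appendix

Throughout, $C$ is an absolute constant that may change from line to line. A subscript indicates the only parameter on which a constant depends.

### 6.1 Appendix A: Proof of Theorem 1

We obtain Theorem 1 from Proposition 2, and Proposition 2 from the following finite version.

**Proposition 3** *Let $F$ be a $p$-dimensional subspace of $\mathbb R^N$ whose orthogonal projection matrix $\Pi$ has diagonal entries at most $1/T$. Let $I$ be a random subset of $\{1,\ldots,N\}$ such that*

$$
P(I\cap U=\emptyset)\le\exp(-t|U|/T)\quad\text{for every fixed set }U. \tag{6}
$$

*Suppose that $p\to\infty$, $T\to\infty$, $\log T=o(\log p)$ and $\log p/t\to b\in(0,1)$. For every $\varepsilon>0$, with probability tending to one uniformly in $F$, all $f\in F$ with $f\le0$ on $I$ satisfy*

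$$
\sum_xf(x)_+\le(b+\varepsilon)\sum_x|f(x)|.
$$

We begin with notation and four lemmas. Give each point the mass $1/T$, so that $\nu(U)=|U|/T$. Integrals, inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\nu$. Put $k_y(x)=T\Pi_{xy}$. Then $k_y\in F$, $k_y(x)=k_x(y)$, and

$$
\langle f,k_y\rangle=f(y)\ \ (f\in F),\qquad \Pi g=\int g(y)k_y\,d\nu(y),\qquad \|k_y\|_2^2=k_y(y)\le1.
$$

In particular $|k_y(x)|\le1$, and $\max_x|f(x)|\le\|f\|_2$ for $f\in F$. Since $\int k_y(y)\,d\nu(y)=p$, the set

$$
D_m=\{y:\ k_y(y)\ge1/(Tm)\}
$$

has at most $pT^2m$ elements.

A *word* over a set $J$ is a finite multiset $\omega$ of pairs $(y,\sigma)\in J\times\{-1,1\}$. Write $|\omega|$ for its size and $k_\omega=\sum_{(y,\sigma)\in\omega}\sigma k_y$. For $\rho\ge2$, summation over all words over $J$ gives

$$
\sum_\omega\rho^{-|\omega|}=(1-1/\rho)^{-2|J|}\le e^{4|J|/\rho}. \tag{7}
$$

Given a function $g$ and $\tau>0$, the *Poisson word* for $(g,\tau)$ contains, independently for each $y$, a Poisson number of copies of $(y,\mathrm{sign}\,g(y))$ with mean $|g(y)|/(\tau T)$. It satisfies

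$$
\mathrm E|\omega|=\|g\|_1/\tau,\qquad \mathrm E(\tau k_\omega)=\Pi g,\qquad \mathrm E\|\tau k_\omega-\Pi g\|_2^2\le\tau\|g\|_1. \tag{8}
$$

For $f\in F$ with $\|f\|_2=1$ and $j\in\mathbb Z$, define

$$
s_j=2^{-j},\qquad Q_j=\int\min(1,f^2/s_j^2),\qquad S_j=\sum_{i\le j}Q_i.
$$

The sequence $Q_j$ is nondecreasing and $s_j^2Q_j$ is nonincreasing. Moreover, $Q_j=4^j$ for $j\le0$, so $Q_j\ge1$ for $j\ge0$. Since $\sum_j\min(s_j,u^2/s_j)\le4|u|$,

$$
\sum_js_jQ_j\le4\|f\|_1,\qquad \sum_js_jS_j=2\sum_js_jQ_j\le8\|f\|_1. \tag{9}
$$

**Lemma 1** *Let $f\in F$ with $\|f\|_2=1$, and let $j$ and $R\ge1$ be integers. Put $s=s_j$, $s'=s_{j+R}$ and*

$$
L_j=\int|f|\,1\{s'<|f|\le s\},
$$

*so that $L_j\le2^RsQ_j$. Suppose that $\|f-v\|_2\le3sQ_j^{1/2}$, and put $z=v1\{|v|>s\}$. If $T^{1/2}\ge2^R(2^R+63)$, there is a function $g$ supported on $D_{\lceil Q_j\rceil}$ such that*

$$
\|g\|_1\le L_j+63sQ_j,\qquad \|g\|_2^2\le99s^2Q_j,\qquad \|f-\Pi z-\Pi g\|_2\le2s'Q_{j+R}^{1/2}.
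$$

*Proof* Let $J_1=\{|v|>s\}\cup\{|f|>s\}$, $J_2=J_1\cup\{|f|>s'\}$ and $g_0=(f-z)1_{J_2}$. On $J_1$, either $|f|>s/2$ or $|f-v|>s/2$. Hence $\nu(J_1)\le4Q_j+36Q_j=40Q_j$. As $|f-z|\le|f-v|+s$,

$$
\int_{J_1}g_0^2\le98s^2Q_j,\qquad \int_{J_1}|g_0|\le(40\cdot98)^{1/2}sQ_j\le63sQ_j.
$$

On $J_2\setminus J_1$ we have $g_0=f$ and $s'<|f|\le s$. Thus $g_0$ obeys the first two bounds, and so does its restriction $g$ to $D_{\lceil Q_j\rceil}$.

Since $f=\Pi f$, we have $f-\Pi z-\Pi g_0=\Pi(f1_{J_2^c})$, whose norm is at most $s'Q_{j+R}^{1/2}$. Finally, $\|k_y\|_2\le(TQ_j)^{-1/2}$ outside $D_{\lceil Q_j\rceil}$, so

$$
\|\Pi(g_0-g)\|_2\le\|g_0\|_1(TQ_j)^{-1/2}\le(2^R+63)s(Q_j/T)^{1/2}\le s'Q_{j+R}^{1/2}.\qquad\square
$$

**Lemma 2** *Let $T\ge130^2$ and let $f\in F$ with $\|f\|_2=1$. There are words $\omega_j$ over $D_{\lceil Q_j\rceil}$, $j\ge0$, with $|\omega_j|\le CQ_j$, such that the functions*

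$$
v_j=0\ \ (j\le0),\qquad v_{j+1}=\Pi\big(v_j1\{|v_j|>s_j\}\big)+10^{-3}s_jk_{\omega_j}\ \ (j\ge0) \tag{10}
$$

*satisfy $\|f-v_j\|_2\le3s_jQ_j^{1/2}$ for every $j$.*

*Proof* For $j\le0$ we have $s_jQ_j^{1/2}=1$, and the bound holds. Suppose that it holds at some $j\ge0$. Apply Lemma 1 with $R=1$ and $v=v_j$, so that $\|g\|_1\le65s_jQ_j$. Let $\omega$ be the Poisson word for $(g,\tau)$ with $\tau=10^{-3}s_j$. By (8),

$$
\mathrm E|\omega|\le CQ_j,\qquad \mathrm E\|\tau k_\omega-\Pi g\|_2^2\le0.065\,s_j^2Q_j\le\tfrac13s_{j+1}^2Q_{j+1}.
$$

By Markov's inequality, some realization has both $|\omega|\le3\mathrm E|\omega|$ and $\|\tau k_\omega-\Pi g\|_2\le s_{j+1}Q_{j+1}^{1/2}$. Take it as $\omega_j$. The last bound in Lemma 1 completes the induction. $\square$

We next define a countable family of sets that depends on neither $f$ nor $I$. Fix an integer $R\ge1$. A *record* consists of the following choices, made in order.

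1. An integer $j>-R$.
2. For each $0\le i<j$, a positive integer $m_i$ and a word $\omega_i$ over $D_{m_i}$. These define $v_j\in F$ by (10).
3. A positive integer $m$ and a word $\omega$ over $D_m$. These define
$$
W=\Pi\big(v_j1\{|v_j|>s_j\}\big)+s_jk_\omega,\qquad B=\{W>4^{-R}s_j\}.
$$
4. A word $\omega'$ over $B$. This defines
$$
h=v_j+\tfrac12s_{j+R}k_{\omega'},\qquad U=B\cap\{h>\tfrac12s_{j+R}\}.
$$

With $\Lambda=\log(pT^2)$, the *length* of the record is

$$
\ell=(j+R)+\sum_{0\le i<j}\big(5m_i+|\omega_i|\Lambda\big)+\big(5m+|\omega|\Lambda\big)+\big(4\nu(B)+|\omega'|\log T\big).
$$

**Lemma 3** *Assume* (6) *and $T\ge2$. With probability at least $1-1/T$, every record with $U\cap I=\emptyset$ satisfies*

$$
t\,\nu(U)\le\ell+\log T. \tag{11}
$$

*Proof* Sum $e^{-\ell}$ over the choices in reverse order. Use (7) with $\rho=T$ for $\omega'$ and with $\rho=pT^2$ for the other words. Use $\sum_{r\ge1}e^{-r}<1$ for the integers. The total is at most one. By (6), the set of a record violating (11) is missed by $I$ with probability at most $e^{-\ell}/T$. A union bound finishes the proof. $\square$

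The next lemma controls the overlap of sampled kernels.

**Lemma 4** *Let $\xi$ be a centered compound Poisson variable with variance $\sigma^2$ and jumps in $[-1,1]$. For $0<\varepsilon<1$,*

$$
\mathrm E(\xi-1-\varepsilon)_+\le\varepsilon\sigma^2+C_\varepsilon\sigma^4.
$$

*Proof* Put $\psi(u)=e^u-1-u$, and choose $\gamma=\gamma(\varepsilon)>0$ with $4\psi(\gamma)\le\varepsilon\,\psi(\gamma+\gamma\varepsilon)$. Since $\psi(\gamma u)\le u^2\psi(\gamma)$ for $|u|\le1$,

$$
\mathrm E\psi(\gamma\xi)=\mathrm Ee^{\gamma\xi}-1\le e^{\sigma^2\psi(\gamma)}-1.
$$

The function $\psi$ is nonnegative and $\psi(\gamma u)/u$ increases on $u>0$. Therefore $(u-1-\varepsilon)_+\le2\psi(\gamma u)/\psi(\gamma+\gamma\varepsilon)$ for all $u$.

If $\sigma^2\psi(\gamma)\le1$, then $\mathrm E\psi(\gamma\xi)\le2\sigma^2\psi(\gamma)$, and the required expectation is at most $\varepsilon\sigma^2$. Otherwise it is at most $\mathrm E|\xi|\le\sigma\le\psi(\gamma)^{3/2}\sigma^4$. $\square$

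*Proof of Proposition 3* Fix $\varepsilon\in(0,1)$ and $R\ge1$, and fix a realization of $I$ in the event of Lemma 3. Let $f\in F$ satisfy $\|f\|_2=1$ and $f\le0$ on $I$. Fix $j>-R$, and write

$$
s=s_j,\qquad s'=s_{j+R},\qquad A=\{s'<f\le s\}.
$$

Note that $\nu(A)\le Q_{j+R}\le4^RQ_j$. We bound $\int_Af$ by constructing a random record. Expectations below refer only to this construction, and the meaning of "for large $p$" does not depend on $F$, $f$ or $j$.

*Step 1: the record.* Take the words $\omega_i$ of Lemma 2, with $m_i=\lceil Q_i\rceil$, and put $m=\lceil Q_j\rceil$. Let $g$ be given by Lemma 1 with $v=v_j$, and let $\omega$ be the Poisson word for $(g,s)$. This determines $W$ and $B$.

To choose $\omega'$, start from $h=v_j$. While some $x\in B$ has $|f(x)-h(x)|>s'/2$, add $(s'/2)\,\mathrm{sign}\{f(x)-h(x)\}\,k_x$ to $h$. Because $f-h\in F$, each step reduces $\|f-h\|_2^2$ by at least $s'^2/4$. The procedure therefore stops with

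$$
|\omega'|\le36\cdot4^RQ_j,\qquad |f-h|\le s'/2\ \text{ on }B.
$$

It follows that $A\cap B\subset U\subset\{f>0\}$. In particular $U\cap I=\emptyset$, so (11) holds for every realization of the record.

*Step 2: its expected length.* Put $\bar W=\mathrm EW$. Lemma 1 and (8) give

$$
\|f-\bar W\|_2\le2s'Q_{j+R}^{1/2}\le2sQ_j^{1/2},\qquad \mathrm E\|W-f\|_2^2\le C_Rs^2Q_j. \tag{12}
$$

On $B$, either $|f|$ or $|W-f|$ exceeds $4^{-R}s/2$. Hence $\mathrm E\nu(B)\le C_RQ_j$. We also have

$$
\mathrm E|\omega|\le L_j/s+63Q_j,\qquad \sum_{0\le i<j}(m_i+|\omega_i|)\le CS_j.
$$

Since $Q_j\ge4^{-R}$, and $S_j\ge j+1$ for $j\ge0$, each of $1$, $m$ and $j+R$ is at most $C_RS_j$. Consequently

$$
\mathrm E\ell+\log T\le\Lambda\,(L_j/s+CS_j)+C_RS_j\log T.
$$

Now $\Lambda/t\to b$ and $\log T/t\to0$. For large $p$, (11) gives

$$
s\,\mathrm E\nu(A\cap B)\le(b+\varepsilon)L_j+CsS_j, \tag{13}
$$

where $C$ does not depend on $R$.

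*Step 3: the overlap.* At each point $x$, the variable $\xi(x)=\{W(x)-\bar W(x)\}/s$ satisfies the assumptions of Lemma 4, with

$$
\sigma^2(x)=s^{-1}\int|g(y)|\,k_y(x)^2\,d\nu(y).
$$

The integral of $k_y(x)^2$ in either variable is at most one. Hence $\int\sigma^2\le\|g\|_1/s$ and, by the Cauchy–Schwarz inequality, $\int\sigma^4\le\|g\|_2^2/s^2\le99Q_j$. By (12), $\int_A\bar W^2\le9s^2Q_j$. Since

$$
\{W-(1+2\varepsilon)s\}_+\le(\bar W-\varepsilon s)_++s(\xi-1-\varepsilon)_+\le\frac{\bar W^2}{4\varepsilon s}+s(\xi-1-\varepsilon)_+,
$$

Lemma 4 yields

$$
\mathrm E\int_A\{W-(1+2\varepsilon)s\}_+\le\varepsilon L_j+C_\varepsilon sQ_j. \tag{14}
$$

*Step 4: summation.* By the definition of $B$,

$$
W\le4^{-R}s+(1+2\varepsilon)s1_B+\{W-(1+2\varepsilon)s\}_+.
$$

Also $4^{-R}s\,\nu(A)\le sQ_j$, and (12) gives $\int_Af\le\mathrm E\int_AW+2s'Q_{j+R}$. Combining these facts with (13) and (14), we obtain

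$$
\int f\,1\{s_{j+R}<f\le s_j\}\le\{(1+2\varepsilon)(b+\varepsilon)+\varepsilon\}L_j+C_\varepsilon s_jS_j+2s_{j+R}Q_{j+R}.
$$

Recall that $|f|\le1$. Each $u\in(0,1]$ belongs to $(s_{j+R},s_j]$ for exactly $R$ integers $j$, all greater than $-R$. Summing over $j>-R$, using (9) and dividing by $R$ gives

$$
\|f_+\|_1\le\big\{(1+2\varepsilon)(b+\varepsilon)+\varepsilon+C_\varepsilon/R\big\}\|f\|_1.
$$

The proposition follows on choosing first $\varepsilon$ small, then $R$ large, and then $p$ large. $\square$

To pass to a general distribution we use a uniform law of large numbers. Its proof follows the contraction approach of Talagrand (1990).

**Lemma 5** *Let $Y,Y_1,\ldots,Y_N$ be i.i.d. with $\mathrm EYY^{\mathsf T}=I_p$ and $\|Y\|^2\le M$. Put*

$$
\Delta_N=\sup_{\theta\ne0}\frac{\big|N^{-1}\sum_{i=1}^N(\theta^{\mathsf T}Y_i)_+-\mathrm E(\theta^{\mathsf T}Y)_+\big|}{\mathrm E|\theta^{\mathsf T}Y|}.
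$$

*Then $\mathrm E\Delta_N\to0$ in each of the following cases:*

(i) $N/\{M\log(2p)\}\to\infty$;

(ii) $M\le2N$ *and* $N^{1-q/2}\,\mathrm E\|Y\|^q\to0$ *for a fixed* $q>2$.

*Proof* Let $\Theta=\{\theta:\mathrm E|\theta^{\mathsf T}Y|\le1\}$. On $\Theta$ we have $\|\theta\|^2=\mathrm E(\theta^{\mathsf T}Y)^2\le M^{1/2}\|\theta\|$, so $\|\theta\|\le M^{1/2}$. Let $V=N^{-1}\sum_i\epsilon_iY_i$ with independent random signs $\epsilon_i$, and put $G=Y^{\mathsf T}V$.

The contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) states that $\mathrm E\sup_u|\sum_i\epsilon_i\phi(u_i)|\le2\,\mathrm E\sup_u|\sum_i\epsilon_iu_i|$ over any bounded set of vectors $u$, if $\phi$ is 1-Lipschitz and $\phi(0)=0$. With symmetrization it gives $\mathrm E\Delta_N\le4\,\mathrm E\sup_\Theta\theta^{\mathsf T}V$. Since $\theta^{\mathsf T}V=\mathrm E\{(\theta^{\mathsf T}Y)G\mid V\}$, for every $\delta\in(0,1)$,

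$$
\mathrm E\Delta_N\le4\delta+4\big[M\,\mathrm E\,G^21\{|G|>\delta\}\big]^{1/2}.
$$

It remains to show that the bracket tends to zero for fixed $\delta$.

In case (i), put $r=N/M$ and $u=\delta r/2$. We have $|uY^{\mathsf T}Y_i/N|\le1$, and $\cosh x\le1+x^2$ for $|x|\le1$. By independence and convexity,

$$
\mathrm E\{\cosh(uG)-1\mid Y\}\le e^{u^2\|Y\|^2/N}-1\le M^{-1}\|Y\|^2e^{\delta^2r/4}.
$$

As $\{\cosh(ux)-1\}/x^2$ increases with $|x|$, the bracket is at most $\delta^2p\,e^{\delta^2r/4}/\{\cosh(\delta^2r/2)-1\}$, which tends to zero.

In case (ii), given $Y$, the variable $G$ has variance $\|Y\|^2/N$. It is a sum of independent centered terms bounded by $(2/N)^{1/2}\|Y\|$. Bernstein's inequality gives $\mathrm E(|G|^q\mid Y)\le C_qN^{-q/2}\|Y\|^q$. The bracket is at most $2C_q\delta^{2-q}N^{1-q/2}\mathrm E\|Y\|^q$, which also tends to zero. $\square$

*Proof of Proposition 2* Fix $\delta\in(0,1-a)$ and let $N=n\lceil\log p\rceil$, so that $N/M$ is of order $(\log p)^2$. Generate the sample by drawing $Y_1,\ldots,Y_N$ and then retaining an independent, uniformly chosen set $I$ of $n$ indices. By (3) and Lemma 5(i), with probability tending to one,

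$$
\lambda_{\min}\Big(N^{-1}\sum_{i=1}^NY_iY_i^{\mathsf T}\Big)\ge1-\delta,\qquad \Delta_N\le\delta.
$$

Condition on such $Y_1,\ldots,Y_N$, and let $F=\{(\theta^{\mathsf T}Y_i)_{i\le N}:\theta\in\mathbb R^p\}$. This space has dimension $p$, and

$$
\Pi_{ii}=Y_i^{\mathsf T}\Big(\sum_{l=1}^NY_lY_l^{\mathsf T}\Big)^{-1}Y_i\le\frac1T,\qquad T=\frac{(1-\delta)N}{M}.
$$

Since $P(I\cap U=\emptyset)\le(1-n/N)^{|U|}$, (6) holds with $t=(1-\delta)n/M$. Proposition 3 thus applies with $b=a/(1-\delta)$. Together with $\Delta_N\le\delta$, it shows that, with probability tending to one, every $\theta$ with $\max_{i\in I}\theta^{\mathsf T}Y_i\le0$ satisfies

$$
\mathrm E(\theta^{\mathsf T}Y)_+\le\{(b+\delta)(1+2\delta)+\delta\}\,\mathrm E|\theta^{\mathsf T}Y|.
$$

The factor in braces tends to $a$ as $\delta\to0$. $\square$

*Proof of Theorem 1* The event $H_n$ increases with $n$. By (1), (4) and Proposition 2, there is therefore $p_0=p_0(\varepsilon)\ge2$ such that, under condition (A),

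$$
p\ge p_0\ \text{ and }\ n\ge(2+\varepsilon/2)M\log p\quad\Longrightarrow\quad P(H_n)\ge1/2. \tag{15}
$$

Indeed, a sequence of counterexamples with $p\to\infty$ and $n=\lceil(2+\varepsilon/2)M\log p\rceil$ would contradict Proposition 2.

Now let $n,p,M$ be arbitrary. Put $\beta=\exp[n/\{(2+\varepsilon)M\}]$ and $\kappa=(2+\varepsilon/2)/(2+\varepsilon)$. If $\beta<\max(p,2p_0)$, then (2) is trivial for $C_\varepsilon\ge2p_0$. Otherwise let $r=\lfloor\beta/p\rfloor$, so that $p_0\le\beta/2\le rp\le\beta$.

Form a vector in $\mathbb R^{rp}$ by placing $r^{1/2}Y$ in one of $r$ blocks, chosen uniformly and independently of $Y$, and zeros in the other blocks. It is centered, has identity covariance matrix, and has squared norm at most $rM$. Draw $n'=\lceil\kappa rn\rceil$ copies. Since $n'\ge(2+\varepsilon/2)\,rM\log(rp)$, (15) shows that the origin is interior to their hull with probability at least $1/2$.

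The number of blocks receiving more than $n$ observations is at most $n'/(n+1)\le(1+\kappa)r/2$. Given the block labels, (1) occurs independently in each remaining block with probability at least $P(H_n^c)$. If it occurs in one block, it occurs for the whole sample. Hence

$$
\tfrac12\le\exp\{-(1-\kappa)\,r\,P(H_n^c)/2\}.
$$

As $r\ge\beta/(2p)$, this gives $P(H_n^c)\le4(\log2)(1-\kappa)^{-1}p/\beta$, which is (2). $\square$

### 6.2 Appendix B: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2* Consider Scenario (I). Every component of $\mu_0$ equals $\eta M_0^{-1/2}$. As $\eta\to0$, we have $\Sigma\to I_p$ and $\operatorname{ess\,sup}\|Y\|^2\to M_0<M$. Thus condition (A) holds for small $\eta$, and we may also assume $\eta<M_0^{-1/2}$.

If no $Z_i$ equals $M_0^{1/2}e_j$, then $X_{ij}\le\eta^2<\mu_{0j}$ for all $i$, so $\mu_0$ is outside the hull. Let $N_0$ be the number of such $j$. Put $\pi_0=(1+\eta)/(2M_0)$ and $\lambda_0=p(1-\pi_0)^n$. Then $\mathrm EN_0=\lambda_0$, and $\mathrm EN_0^2\le\lambda_0+\lambda_0^2$ because $1-2\pi_0\le(1-\pi_0)^2$. Hence

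$$
P(N_0\ge1)\ge\frac{(\mathrm EN_0)^2}{\mathrm EN_0^2}\ge\frac{\lambda_0}{1+\lambda_0}.
$$

Let $\eta\to0$ and then $M_0\to M$. $\square$

*Proof of Corollary 1* In case (a), there are $\varepsilon,\delta>0$ such that $n/\{(2+\varepsilon)Kp\}\ge(1+\delta)\log n$ for large $n$. The right side of (2) is then at most $C_\varepsilon n^{-\delta}$.

In case (b), $\log p\ge\{1-o(1)\}\log n$, while $n/(2Kp)\le(1-\delta)\log n$ for some $\delta>0$ and large $n$. Thus $\lambda\to\infty$ in Theorem 2. $\square$

### 6.3 Appendix C: Proof of Theorem 3

For (a), put $\rho_n=n^{1-q/2}\mathrm E\|Y\|^q$, which tends to zero, and let $Y'=Y1\{\|Y\|^2\le n\}$. Then

$$
nP(\|Y\|^2>n)\le\mathrm E\|Y\|^21\{\|Y\|^2>n\}\le\rho_n.
$$

So truncation leaves the sample unchanged with probability tending to one, and $\Sigma'=\mathrm EY'Y'^{\mathsf T}$ has eigenvalues at least $1/2$ for large $n$. Lemma 5(ii) applies to $\Sigma'^{-1/2}Y'$. Since $\Delta_n$ is invariant under nonsingular linear maps, $\Delta_n=o_p(1)$ for the truncated sample.

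For a unit vector $\theta$, the Cauchy–Schwarz inequality and the bound $\|Y'\|\le n^{1/2}$ give

$$
|\mathrm E\,\theta^{\mathsf T}Y'|\le(\rho_n/n)^{1/2},\qquad \mathrm E|\theta^{\mathsf T}Y'|\ge n^{-1/2}\,\theta^{\mathsf T}\Sigma'\theta\ge\tfrac12n^{-1/2}.
$$

Hence $\mathrm E(\theta^{\mathsf T}Y')_+\ge(1/2-\rho_n^{1/2})\,\mathrm E|\theta^{\mathsf T}Y'|$. If (1) holds for the truncated sample, then $\Delta_n\ge1/2-\rho_n^{1/2}$. The probability of this event tends to zero.

For (b), consider Scenario (II), in which $\mu_0=0$ and $\Sigma=I_p$. Since $\pi\le1/2$,

$$
\mathrm E|\zeta|^q\le\pi^{1-q/2}+1=p^{q/2}+1.
$$

Each component of $X$ is $p^{-1/2}\zeta$ plus a centered normal variable of variance less than one, so its $q$th absolute moment is at most $C_q$. With probability $(1-\pi)^n$, all the Bernoulli variables are zero. In that case $e^{\mathsf T}X_i<0$ for every $i$, and the origin is outside the hull. $\square$

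### 6.4 Appendix D: Proof of Proposition 1

Let $\mathcal K_m=\{\theta:\theta^{\mathsf T}Y_i\le0,\ i\le m\}$, and let $u_m$ be the projection of an independent $\Gamma\sim N(0,I_p)$ onto this cone. Given $\mathcal K_m$, the mean of $\|u_m\|^2$ is the statistical dimension of Amelunxen et al. (2014).

We have $\|\Gamma\|^2=\|u_m\|^2+\|\Gamma-u_m\|^2$ for every $m$. Since $u_{m+1}\in\mathcal K_m$,

$$
\|\Gamma-u_{m+1}\|^2\ge\|\Gamma-u_m\|^2+\|u_m-u_{m+1}\|^2.
$$

Together with $u_{m+1}^{\mathsf T}Y_{m+1}\le0$, these give

$$
\|u_{m+1}\|^2\le\|u_m\|^2-\|u_m-u_{m+1}\|^2\le\|u_m\|^2-(u_m^{\mathsf T}Y_{m+1})_+^2/M.
$$

By symmetry, the last term has conditional mean $\|u_m\|^2/(2M)$ given $u_m$. Thus $\mathrm E\|u_n\|^2\le p\{1-1/(2M)\}^n$.

On $H_n^c$, the cone $\mathcal K_n$ contains a unit vector $\theta$, and $\|u_n\|\ge(\theta^{\mathsf T}\Gamma)_+$. Therefore $\mathrm E\|u_n\|^2\ge P(H_n^c)/2$. $\square$
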